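\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Proof of Convergence in the Boundary Layer for Forced Linear
Singularly Perturbed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let nonsingular matrices $N_i$ tend to a nilpotent matrix of index $q$, and let
$f$ be of class $\mathcal{C}^{q-1}$. Yan proved that the solutions of
$N_i\dot x=x+f$, $x(0)=x_0$, converge as distributions to the impulsive solution
of the reduced system if $\int_0^\infty\|N_i^ke^{N_i^{-1}t}\|\,dt$ is bounded in
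$i$ for some $k\ge0$. A self-contained proof is given that consists of one
downward induction and one integral estimate. It needs the bound only on finite
intervals. A supplementary section shows that this weaker hypothesis is also
necessary for convergence for all $x_0$ and $f$, and expresses it through
eigenvalues.
\end{abstract}

\section{Introduction}

A singular system $E\dot x=Ax+Bu$ often stands in for nearby systems with
nonsingular $E$, and one wants to know whether its trajectories are the limits
of theirs. When the pencil is regular, the Weierstrass decomposition isolates
the impulsive behavior in a subsystem with a nilpotent leading matrix
\cite{Dai}. This leads to the perturbed problems
\begin{equation}\label{perturbed}
N_i\dot x_i(t)=x_i(t)+f(t),\quad t\ge0,\qquad x_i(0)=x_0,
\end{equation}
where the matrices $N_i\in\R^{n\times n}$ are nonsingular and tend to a
nilpotent matrix $N$. Throughout, $q$ is the least positive integer with
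$N^q=0$, $x_0\in\R^n$, and $f\in\mathcal{C}^{q-1}(\R_+,\R^n)$, where
$\R_+=[0,\infty)$. Variation of constants gives
\begin{equation}\label{xi}
x_i(t)=e^{N_i^{-1}t}x_0+\int_0^te^{N_i^{-1}(t-\tau)}N_i^{-1}f(\tau)\,d\tau,
\qquad t\ge0.
\end{equation}
The reduced problem, with $N$ in place of $N_i$, has the distributional solution
\begin{equation}\label{x}
x=-\sum_{l=0}^{q-1}N^lf^{(l)}-\sum_{l=1}^{q-1}\delta^{(l-1)}N^l
\Big\{x_0+\sum_{m=0}^{q-1}N^mf^{(m)}(0)\Big\}.
\end{equation}
The main theorem of Yan \cite[Theorem 4.1]{Yan} says that $x_i\to x$ as
distributions if
\begin{equation}\label{H}
\sup_i\int_0^\infty\|N_i^ke^{N_i^{-1}t}\|\,dt<\infty
\quad\text{for some integer }k\ge0.
\end{equation}
Its companion \cite[Theorem 3.1]{Yan} says that, with or without \eqref{H}, no
other limit is possible. Both extend work of Cobb \cite{Cobb} on the case $f=0$.
For related convergence results see Francis \cite{Francis} and Shcheglova
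\cite{Shcheglova}. The general principle that bounded convolution inverses of
convergent distributions converge is developed by Fattorini \cite{Fattorini}.

The proof in \cite{Yan} runs through seven lemmas and uses a lemma of
\cite{Cobb}. It expands the $(q+k+1)$-th derivative of $x_i$ into classical and
impulsive terms, assuming at first that $f$ is integrable and of class
$\mathcal{C}^{q+k}$. A second computation, written out for $k=0$, removes the
extra smoothness. A truncation by Hermite interpolation then removes the
integrability.

Here these stages are replaced by one observation: the first order equation
itself carries the convergence of $N_i^{j+1}x_i$ over to $N_i^jx_i$. This step
never differentiates $f$, so it may be repeated any number of times, and both
theorems follow from it. To start the induction we keep one idea from
\cite[Lemma 4.1]{Yan}, which builds on \cite{Cobb}: the factor $N_i^{q+k+1}$
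makes $x_i$ small. No result of the papers above is used.

The proof occupies Sections \ref{notations}--\ref{convergence}. Section
\ref{eigenvalues} is a supplement on which the proof does not depend. It answers
the request, made at the end of \cite{Yan}, for a convergence condition that is
easy to check.

\section{Notations and Definitions}\label{notations}

We use the Euclidean norm and the induced matrix norm. Functions on $\R_+$ are
extended by zero and regarded as distributions on $\R$. A dot or a superscript
$(l)$ on a function denotes a classical derivative on $\R_+$. The distributional
derivative is $\D$, so that $\langle\D w,h\rangle=-\langle w,\dot h\rangle$ for
smooth, compactly supported test functions $h$. The Dirac distribution is
$\delta$, and $\delta^{(l)}=\D^l\delta$. Integration by parts gives
\begin{equation}\label{jump}
\D z=\dot z+\delta z(0)\qquad\text{for }z\in\mathcal{C}^1(\R_+,\R^n).
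\end{equation}

\begin{definition}
Let $0<b\le\infty$. Distributions $w_i$ \emph{converge to $w$ on
$(-\infty,b)$} if $\langle w_i,h\rangle\to\langle w,h\rangle$ for every test
function $h$ supported in $(-\infty,b)$. If no interval is named, $b=\infty$ is
meant. This is the same as convergence on $(-\infty,b)$ for every finite $b$.
\end{definition}

If $w_i\to w$ on $(-\infty,b)$, then $\D w_i\to\D w$ there, as one sees by
testing against $\dot h$. Likewise $A_iw_i\to Aw$ there for constant matrices
$A_i\to A$, as one sees entry by entry.

\section{Uniqueness}

We first write the two problems in the same form.

\begin{lemma}
As distributions on $\R$,
\begin{equation}\label{both}
x_i=\D(N_ix_i)-\delta N_ix_0-f,\qquad x=\D(Nx)-\delta Nx_0-f.
\end{equation}
\end{lemma}

\begin{proof}
The first equation is \eqref{perturbed} combined with \eqref{jump}. For the
second, write \eqref{x} as $x=u-w$, where $u=-\sum_{l=0}^{q-1}N^lf^{(l)}$ and
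$w=\sum_{l=1}^{q-1}\delta^{(l-1)}N^l(x_0-u(0))$. Since $N^q=0$, the function
$Nu$ is of class $\mathcal{C}^1$ on $\R_+$, and shifting the index in each sum
gives
\[
\D(Nu)=u+f+\delta Nu(0),\qquad \D(Nw)=w-\delta N(x_0-u(0)).
\]
Subtract these equations.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{descent}
Let $0<b\le\infty$. If $N_i^mx_i\to0$ on $(-\infty,b)$ for some $m\ge q$, then
$x_i\to x$ on $(-\infty,b)$.
\end{lemma}

\begin{proof}
We show that $N_i^jx_i\to N^jx$ on $(-\infty,b)$ for $j=m,m-1,\dots,0$. For
$j=m$ this is the hypothesis, because $N^m=0$. If it holds for $j+1$, then by
\eqref{both}
\begin{align*}
N_i^jx_i&=\D(N_i^{j+1}x_i)-\delta N_i^{j+1}x_0-N_i^jf\\
&\to\D(N^{j+1}x)-\delta N^{j+1}x_0-N^jf=N^jx.\qedhere
\end{align*}
\end{proof}

\begin{theorem}
If $x_i$ converges to a distribution $y$, then $y=x$.
\end{theorem}

\begin{proof}
We have $N_i^qx_i\to N^qy=0$, so Lemma \ref{descent} applies.
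\end{proof}

\section{Convergence}\label{convergence}

One estimate now gives the main theorem.

\begin{theorem}\label{main}
Suppose that for each finite $b>0$ there is an integer $k\ge0$ with
\begin{equation}\label{Hloc}
M:=\sup_i\int_0^b\|N_i^ke^{N_i^{-1}t}\|\,dt<\infty.
\end{equation}
Then $x_i\to x$. In particular, $x_i\to x$ whenever \eqref{H} holds.
\end{theorem}

\begin{proof}
Fix $b$ and the corresponding $k$, and put $K_i(t)=N_i^ke^{N_i^{-1}t}$. By
\eqref{xi},
\[
N_i^{k+1}x_i(t)=K_i(t)N_ix_0+\int_0^tK_i(t-\tau)f(\tau)\,d\tau,\qquad t\ge0.
\]
Multiply by $N_i^q$, take norms and integrate. Fubini's theorem gives
\[
\int_0^b\|N_i^{q+k+1}x_i(t)\|\,dt\le
\|N_i^q\|\,M\Big(\|N_ix_0\|+\int_0^b\|f(\tau)\|\,d\tau\Big).
\]
The right side tends to $0$, since $N_i^q\to N^q=0$. Thus
$N_i^{q+k+1}x_i\to0$ on $(-\infty,b)$, and Lemma \ref{descent} gives $x_i\to x$
there. As $b$ is arbitrary, $x_i\to x$.
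\end{proof}

\section{An Eigenvalue Condition}\label{eigenvalues}

The local hypothesis of Theorem \ref{main} is sharp, and it depends only on the
eigenvalues. Logarithmic conditions like (c) below are classical for Cauchy
problems posed in distributions; see Chazarain \cite{Chazarain}. This section
uses the Banach--Steinhaus theorem and Cauchy's formula for functions of a
matrix \cite[Chapters 2 and 10]{Rudin}.

\begin{theorem}\label{criterion}
For nonsingular matrices $N_i$ tending to a nilpotent matrix $N$ of index $q$,
the following are equivalent.
\begin{enumerate}
\item[(a)] For each finite $b>0$, \eqref{Hloc} holds with some integer $k\ge0$.
\item[(b)] $x_i\to x$ for all $x_0\in\R^n$ and all
$f\in\mathcal{C}^{q-1}(\R_+,\R^n)$.
\item[(c)] There is $c\ge0$ such that, for all large $i$, every eigenvalue $\mu$
of $N_i^{-1}$ satisfies $\re\mu\le c\log|\mu|$.
\end{enumerate}
\end{theorem}

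\begin{proof}
Theorem \ref{main} says that (a) implies (b). Below, constants do not depend on
$i$. Since $N$ is nilpotent, the spectral radius of $N_i$ tends to $0$. Dropping
finitely many $i$ affects none of the statements, so we assume that it is at
most $1/2$.

Assume (b) and take $f=0$. Then the matrices
$T_i\varphi=\int_1^2e^{N_i^{-1}t}\varphi(t)\,dt$ converge for each smooth complex
function $\varphi$ supported in $[1,2]$. These functions form a Fr\'echet space,
so the Banach--Steinhaus theorem gives $C$ and $p$ with
\[
\|T_i\varphi\|\le C\max_{l\le p}\,\sup_t|\varphi^{(l)}(t)|.
\]
Fix such a function $\psi$ with $\int\psi=1$. Let $\mu$ be an eigenvalue of
$N_i^{-1}$ with $\re\mu\ge0$, and put $\varphi(t)=e^{-\mu t}\psi(t)$. Then
$T_i\varphi$ has the eigenvalue $1$, and therefore
$1\le C'|\mu|^pe^{-\re\mu}$. Since $|\mu|\ge2$, this gives (c). Eigenvalues with
$\re\mu<0$ satisfy (c) trivially.

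Assume (c), and let $i$ be large. Let $\lambda_1,\dots,\lambda_n$ be the
eigenvalues of $N_i$, and let $\Gamma$ be the positively oriented boundary of the
union of the discs $|z-\lambda_j|<|\lambda_j|^2$. Its length is at most
$\pi n/2$, and the closed discs lie in $0<|z|<1$. Hence
\begin{equation}\label{cauchy}
N_i^ke^{N_i^{-1}t}=\frac1{2\pi\sqrt{-1}}\int_\Gamma
z^ke^{t/z}(zI-N_i)^{-1}\,dz.
\end{equation}
Let $z\in\Gamma$. For every $j$ we have $|z-\lambda_j|\ge|z|^2/4$. This follows
from $|z-\lambda_j|\ge|\lambda_j|^2$ if $|\lambda_j|\ge|z|/2$, and from the
triangle inequality otherwise. The adjugate of $zI-N_i$ is uniformly bounded, so
Cramer's rule gives
\[
\|(zI-N_i)^{-1}\|\le C''|z|^{-2n}.
\]
Also $|z-\lambda|=|\lambda|^2$ for some eigenvalue $\lambda$. Then
$|\lambda|/2\le|z|\le2|\lambda|$ and $|1/z-1/\lambda|=|\lambda|/|z|\le2$. By
(c), $\re(1/z)\le2+c\log(2/|z|)$, and so
\[
|e^{t/z}|\le e^{2b}(2/|z|)^{cb},\qquad0\le t\le b.
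\]
For any integer $k\ge2n+cb$, the integrand in \eqref{cauchy} is thus bounded
uniformly in $i$, $z\in\Gamma$ and $t\in[0,b]$. This proves (a).
\end{proof}

\begin{example}
Condition (c) holds whenever all eigenvalues of every $N_i$ have nonpositive
real part. This covers the perturbation $N_i=N-\frac1iI$ of \cite{Cobb,Yan}. It
also covers $N_i=\frac1i\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$,
for which every integral in \eqref{H} is infinite. For $N_i=N+\frac1iI$,
condition (c) fails, and so convergence fails for some data.
\end{example}

\section{Conclusions}

Powers of $N_i$ can be cancelled one at a time by means of the differential
equation. The uniqueness and convergence theorems of \cite{Yan} therefore both
reduce to showing that some power of $N_i$ drives $x_i$ to zero, which takes one
line in the first case and one estimate in the second. The same argument works
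under a local hypothesis, which describes exactly the nonsingular perturbations
of a nilpotent matrix that give convergence for all admissible data.

\end{document}
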